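# Transformations of unit vectors that preserve Brownian exit distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exit distributions of Brownian motion from a ball extend the wrapped Cauchy family to spheres. The circular family is preserved by powers, by Möbius maps and, more generally, by inner functions. We determine which transformations do the same for spheres. For $n\ge3$, every measurable map $S^{m-1}\to S^{n-1}$ that takes exit distributions to exit distributions agrees almost everywhere with an orthogonal map or, up to orthogonal maps, with one of the three Hopf fibrations. Every other randomized transformation with this property has a conditional density almost everywhere. These facts follow from a classification of the inner Brownian-path-preserving maps from a ball into $\mathbb R^n$, $n\geq 3$, for which no boundary regularity is assumed. For $n=2$ and $m\ge3$, such transformations are shown to be nowhere continuous. They are known to exist for even $m$ and not for $m=3$; we prove that there are none for $m=5$. The case $n=2$ with odd $m\ge7$ remains open. Finally, we find the dimensions in which the power and multiplicative properties of Kato's bivariate circular model have analogues.

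## 1. Introduction

A Brownian particle started inside the unit ball leaves it at a random unit vector whose density is the Poisson kernel. Kato (2009) used two successive exits to construct a distribution $BS_d(\rho Q)$ for a pair of unit vectors in $\mathbb R^d$, with uniform marginals and with these *exit distributions* as conditionals. The exit family has since been used for clustering (Golzy and Markatou (2020)), and Sablica and Hornik (2026) give a direct sampler for it.

Kato's model is considerably richer when $d=2$. It is then closed under powers and products, and Möbius maps change its marginals without leaving the wrapped Cauchy family. The reason is that many maps of the circle preserve that family (McCullagh (1996)). Letac (1977), working on the line, showed that the measurable maps preserving Cauchy laws are, up to sign, the boundary values of inner functions. In higher dimensions, closure under Möbius maps has been obtained by changing to a different family (Kato and McCullagh (2020)). This leaves open which transformations preserve the exit family itself.

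The question has an analytic counterpart. Maps that take Brownian paths to time-changed Brownian paths are called harmonic morphisms (Fuglede (1978), Ishihara (1979)). Bernard, Campbell and Davie (1979) asked whether they can be *inner*, so that the image path reaches the boundary of the image when the original path exits. They proved that this is impossible for non-trivial maps from three dimensions to two. In contrast, the inner functions of Aleksandrov (1982) and Løw (1982) map every even-dimensional ball to the disc. For targets of dimension at least three, Ababou, Baird and Brossard (1999) proved that harmonic morphisms defined on all of $\mathbb R^m$ are polynomial, and Eells and Yiu (1995) classified the polynomial ones that map spheres into spheres. A transformation of exit distributions, however, gives only a map on the open ball with measurable boundary values.

This paper solves both problems, for maps defined on a ball, whenever the target dimension is at least three. The only solutions come from orthogonal maps and the Hopf fibrations
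$$S^3\to S^2,\qquad S^7\to S^4,\qquad S^{15}\to S^8 .$$
It is even enough that the map be inner on a set of positive measure.

Section 2 defines exit-preserving transformations and represents them by Brownian motion. Section 3 states the classification. Section 4 treats circle-valued transformations and settles the smallest dimension, $m=5$, not covered by the results above. Section 5 returns to the bivariate model. The longer proofs are in the appendices.

## 2. Exit-preserving transformations

### 2.1. Definitions

Let $D^d$ be the open unit ball in $\mathbb R^d$, $d\ge2$, and let $\sigma$ be the uniform distribution on $S^{d-1}$. A prime denotes transposition. The product $x\cdot y=x'y$ is bilinear, also for complex vectors.

For $\eta\in D^d$, the distribution $\mathrm{Exit}_d(\eta)$ has $\sigma$-density
$$\frac{1-\|\eta\|^2}{\|u-\eta\|^d},\qquad u\in S^{d-1}.$$
The term *exit distribution* always refers to $\|\eta\|<1$, but for $\|\eta\|=1$ we write $\mathrm{Exit}_d(\eta)$ for the point mass at $\eta$. In both cases $\mathrm{Exit}_d(\eta)$ is the only distribution on the sphere under which each harmonic polynomial $h$ has mean $h(\eta)$. The Poisson integral of a function $f$ is $\mathcal P[f](\eta)=\int f\,\mathrm d\,\mathrm{Exit}_d(\eta)$.

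Let $K$ be a Markov kernel from $S^{m-1}$ to $S^{n-1}$, and consider a pair of unit vectors with
$$U\sim \mathrm{Exit}_m(\eta),\qquad V\,|\,(U=u)\sim K(u,\cdot).$$
We call $K$ *exit-preserving* if $V$ has an exit distribution for every $\eta$ in some non-empty open subset of $D^m$. A Borel map $f$ is exit-preserving if the kernel given by $V=f(U)$ is.

A map $F=(F_1,\dots,F_n)':D^m\to\mathbb R^n$ is a *harmonic morphism* if
$$\Delta F_i=0,\qquad \nabla F_i\cdot\nabla F_j=\lambda^2\delta_{ij},\qquad 1\le i,j\le n, \tag{2.1}$$
for some function $\lambda\ge0$. Constant maps are allowed. By (2.1), $h\circ F$ is harmonic whenever $h$ is. If $F$ is not constant, then $m\ge n$ and the Jacobian matrix $dF$ has rank $n$ on a dense open set.

### 2.2. Representation by Brownian motion

**Theorem 1.** *Let $m,n\ge2$. A kernel $K$ is exit-preserving if and only if there is a harmonic morphism $F:D^m\to D^n$, with non-tangential limit $f$, such that*
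$$K(u,\cdot)=\mathrm{Exit}_n\{f(u)\}\qquad\text{for almost every }u .$$
*In that case $V\sim\mathrm{Exit}_n\{F(\eta)\}$ for every $\eta\in D^m$.*

**Proof.** Suppose that $K$ is exit-preserving. Put $f(u)=\int v\,K(u,\mathrm dv)$ and $F=\mathcal P[f]$. For each harmonic polynomial $h$,
$$\mathcal P[Kh]=h\circ F$$
on an open set, and hence on $D^m$ by analyticity. The choices $h=y_iy_j$ and $h=y_i^2-y_j^2$, $i\ne j$, give (2.1). Since $\|F\|\le1$ with strict inequality somewhere, the maximum principle gives $\|F\|<1$. Taking non-tangential limits yields $Kh=h\circ f$ almost everywhere, and a countable basis of harmonic polynomials identifies $K$.

Conversely, $h\circ F$ is bounded and harmonic, so $\mathcal P[h\circ f]=h\circ F$. This identifies the distribution of $V$. $\square$

Every such pair can be generated by Brownian motion. Run a particle from $\eta$ until it exits at $U$. Its image under $F$ is a time-changed Brownian path from $F(\eta)$ to $f(U)$. Continue that path until it exits $D^n$ at $V$. Kato's model $BS_d(\rho Q)$ is the case $\eta=0$ and $F(x)=\rho Q'x$, with $0\le\rho<1$ and $Q$ orthogonal. Exit-preserving *maps* correspond to $\|f\|=1$ almost everywhere.

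### 2.3. Examples

Let $z,w$ be complex numbers, quaternions or octonions. The *Hopf map*
$$(z,w)\longmapsto\bigl(|z|^2-|w|^2,\;2z\bar w\bigr)$$
is a harmonic morphism $\mathbb R^m\to\mathbb R^n$ with $(m,n)=(4,3),(8,5)$ or $(16,9)$, respectively, and it squares the norm (Baird and Wood (2003), Chapter 5).

We call $H:\mathbb R^m\to\mathbb R^n$ *standard* if either $m=n$ and $H$ is orthogonal, or $H$ is a Hopf map composed on both sides with orthogonal maps. By Theorem 1, a standard map takes $\mathrm{Exit}_m(\eta)$ to $\mathrm{Exit}_n\{H(\eta)\}$.

## 3. Classification for targets of dimension at least three

### 3.1. Boundary values of harmonic morphisms

The main result needs no assumption on the growth of $F$ or on the shape of its image.

**Theorem 2.** *Let $n\ge3$ and let $F:D^m\to\mathbb R^n$ be a non-constant harmonic morphism. Then $F$ has a non-tangential limit $f$ almost everywhere, and exactly one of the following holds:*

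(i) *$F=a+cH$, where $a\in\mathbb R^n$, $c>0$ and $H$ is standard;*

(ii) *for $U\sim\sigma$, the vector $f(U)$ lies in $F(D^m)$ almost surely and has a Lebesgue density on $\mathbb R^n$.*

See Appendix A for the proof. In particular, the maps in (i) are the only inner harmonic morphisms from a ball into $\mathbb R^n$, $n\ge3$.

### 3.2. Maps and kernels

**Theorem 3.** *Let $m\ge2$ and $n\ge3$, and let $K$ be an exit-preserving kernel from $S^{m-1}$ to $S^{n-1}$. Then either $V=H(U)$ almost surely for a standard map $H$, or $K(u,\cdot)$ has a density for almost every $u$.*

*In particular, a Borel map $S^{m-1}\to S^{n-1}$ is exit-preserving if and only if it agrees almost everywhere with a standard map. Such a map exists if and only if $m=n$ or $(m,n)\in\{(4,3),(8,5),(16,9)\}$.*

**Proof.** Take $F$ from Theorem 1. If $F$ is constant or satisfies Theorem 2(ii), then $\|f\|<1$ almost everywhere, so $K(u,\cdot)$ has a density.

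Otherwise $f=a+cH$ maps $\sigma$ to the uniform distribution on a sphere contained in the closed unit ball. Either $a=0$ and $c=1$, or this sphere meets $S^{n-1}$ in at most one point. In the latter case $\|f\|<1$ almost everywhere again. $\square$

Thus the probability that $K(U,\cdot)$ is a point mass is zero or one. This fails on the circle, as a conformal map of the disc onto a half-disc shows.

### 3.3. Other target domains

Changing the target domain produces no further maps.

**Corollary.** *Let $\Omega\subset\mathbb R^n$, $n\ge3$, be a bounded domain and let $f:S^{m-1}\to\mathbb R^n$ be Borel. Suppose that, for every $\eta\in D^m$, $f$ takes $\mathrm{Exit}_m(\eta)$ to the law of the exit point from $\Omega$ of a Brownian motion started at some point of $\Omega$. Then $f=a+cH$ almost everywhere, with $c>0$ and $H$ standard.*

**Proof.** The starting point must be $F(\eta)=\mathcal P[f](\eta)$. As in Theorem 1, $F$ is a harmonic morphism. We have $F(D^m)\subset\Omega$, whereas $f\in\partial\Omega$ almost everywhere. Hence $F$ is not constant and Theorem 2(ii) fails. $\square$

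## 4. Circular case

For $m=n=2$, Theorem 1 returns the inner functions and their conjugates, in agreement with Letac (1977). For larger $m$ the situation is different.

**Theorem 4.** *Let $m\ge3$.*

(i) *If $f:S^{m-1}\to S^1$ is exit-preserving, then $\sigma\{\Gamma\cap f^{-1}(I)\}>0$ for every open cap $\Gamma$ and every open arc $I$. Hence no version of $f$ has a point of continuity.*

(ii) *Exit-preserving maps $S^{m-1}\to S^1$ exist if $m$ is even. They do not exist if $m=3$ or $m=5$.*

Existence follows from Theorem 1 and the theorem of Aleksandrov (1982) and Løw (1982): the unit ball of $\mathbb C^k$ carries a non-constant bounded holomorphic function whose boundary values have modulus one almost everywhere. The case $m=3$ is due to Bernard, Campbell and Davie (1979).

Part (i) and the case $m=5$ are proved in Appendix B. The latter rests on showing that, on an open set, every complex-valued harmonic morphism of five variables is constant along a family of straight lines. For constructions of such morphisms and for polynomial examples, see Baird and Wood (1997) and Riedler (2023). We have not been able to decide existence for odd $m\ge7$.

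## 5. Powers and products in the bivariate model

Recall that $(U,V)\sim BS_d(\rho I)$ means that $U$ is uniform and $V|(U=u)\sim\mathrm{Exit}_d(\rho u)$.

### 5.1. Powers

On the circle, raising both variables to the $k$th power replaces $\rho$ by $\rho^k$ (Kato (2009), Section 4.2). For a Hopf map $H$, Section 2.3 and the identity $H(\rho u)=\rho^2H(u)$ give
$$(U,V)\sim BS_m(\rho I)\quad\Longrightarrow\quad (H(U),H(V))\sim BS_n(\rho^2I).$$
Squaring therefore has three analogues. By Theorem 3, there are no other non-linear exit-preserving maps with $n\geq3$, so higher powers have none of this kind.

### 5.2. Products

**Theorem 5.** *Let $d\ge3$ and let $\mu:S^{d-1}\times S^{d-1}\to S^{d-1}$ be Borel. Then $\mu(X,Y)$ has an exit distribution for all independent $X,Y$ with exit distributions if and only if $\mu$ agrees almost everywhere with one of the following:*

(i) *$Qx$ or $Qy$, with $Q$ orthogonal;*

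(ii) *a bilinear map satisfying $\|\mu(x,y)\|=\|x\|\,\|y\|$.*

*Case* (ii) *occurs exactly when $d=4$ or $8$. It takes independent vectors with parameters $\eta$ and $\theta$ to $\mathrm{Exit}_d\{\mu(\eta,\theta)\}$.*

The proof is in Appendix B. Conditioning on $(U_1,U_2)$ now extends Kato's multiplicative property to quaternion and octonion multiplication. For $d=4,8$ and independent pairs $(U_j,V_j)\sim BS_d(\rho_jI)$,
$$(U_1U_2,\;V_1V_2)\sim BS_d(\rho_1\rho_2I).$$

## Appendix A: Proof of Theorem 2

Throughout this appendix $F:D^m\to\mathbb R^n$ is a non-constant harmonic morphism. Given a matrix $J$ with $JJ'=\lambda^2I$, call a vector $x$ *horizontal for $J$* if $J'Jx=\lambda^2x$. When $\lambda>0$ this means that $x$ is orthogonal to $\ker J$.

The argument turns on whether the normal to the sphere is horizontal. If it is almost nowhere horizontal, we obtain (ii). Otherwise $F$ continues across a piece of the sphere, and a reflection argument forces it to be homogeneous.

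We use twice the following consequence of (2.1):
$$\operatorname{div}(dF'\,dF\,x)=n\lambda^2+\tfrac n2\,x\cdot\nabla\lambda^2. \tag{A.1}$$

### A.1. Boundary derivatives

The first lemma uses the stress–energy tensor of Baird and Eells (1981). Related growth estimates appear in Kasue and Washio (1990).

**Lemma 1.** *Let $n\ge3$. Then $F$ and $dF$ have non-tangential limits $f$ and $J$ almost everywhere. The map $f$ belongs to $W^{1,2}(S^{m-1})$, and its derivative is the restriction of $J$ to the tangent space. Moreover, $J\ne0$ almost everywhere.*

**Proof.** Put $Z=\frac n2\lambda^2x-dF'dF\,x$. By (A.1) and (2.1),
$$\operatorname{div}Z=\tfrac12n(m-2)\lambda^2,\qquad Z\cdot x\ge\tfrac12(n-2)\lambda^2\|x\|^2.$$
For $\mathcal E(r)=\int_{\|x\|<r}\lambda^2\,\mathrm dx$, the divergence theorem gives
$$(n-2)\,r\,\frac{\mathrm d\mathcal E}{\mathrm dr}\le n(m-2)\,\mathcal E .$$
Hence $\mathcal E$, and then also $\mathrm d\mathcal E/\mathrm dr$, is bounded on $[1/2,1)$.

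The entries of $dF$ therefore belong to the harmonic Hardy space $h^2$. So do those of $F$, by radial integration. Functions in $h^2$ converge to their boundary values in $L^2$ and non-tangentially almost everywhere (Axler, Bourdon and Ramey (2001), Chapter 6). This proves the first two assertions.

We next check that $\log\lambda$ is subharmonic. Let $M$ be the Hessian of $G=F_1+\mathrm iF_2$. At a point with $\lambda>0$, choose an orthonormal basis in which $\nabla G=\lambda(e_1+\mathrm ie_2)$. Differentiating $\nabla G\cdot\nabla G=0$ gives $Me_2=\mathrm iMe_1$. By symmetry of $M$, we have $Me_1=(\alpha,\mathrm i\alpha,\beta')'$ for some $\alpha\in\mathbb C$ and $\beta\in\mathbb C^{m-2}$. The Frobenius norm thus satisfies
$$\|M\|^2\ge4|\alpha|^2+4\|\beta\|^2\ge4\|\mathrm{Re}\,Me_1\|^2 .$$
Since $2\lambda^2=\|\nabla G\|^2$ and $\nabla G$ is harmonic,
$$\Delta\log\lambda^2=\lambda^{-2}\bigl(\|M\|^2-4\|\mathrm{Re}\,Me_1\|^2\bigr)\ge0 .$$
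At zeros of $\lambda$ the sub-mean inequality is trivial.

The means of $\log\lambda$ over spheres of radius $r\ge1/2$ are therefore bounded below, while those of $\lambda$ are bounded above. Fatou's lemma, applied to $\lambda-\log\lambda\ge0$, shows that the boundary value of $\lambda$ is positive almost everywhere. $\square$

**Lemma 2.** *Suppose that $F$ and $dF$ have non-tangential limits $f(\xi)$ and $J$ at $\xi\in S^{m-1}$, and that $\xi$ is not horizontal for $J$. Then $f(\xi)\in F(D^m)$.*

**Proof.** Here $JJ'=\lambda^2I$ with $\lambda>0$, and there is $v\in\ker J$ with $v\cdot\xi<0$. Choose $\varepsilon>0$ so that $(v+J'w)\cdot\xi<0$ for all $w\in\mathbb R^n$ with $\|w\|\le\varepsilon$. Integrating $dF$ along rays from $\xi$ gives
$$g_t(w):=t^{-1}\bigl[F\{\xi+t(v+J'w)\}-f(\xi)\bigr]\longrightarrow\lambda^2w\qquad(t\downarrow0),$$
uniformly for $\|w\|\le\varepsilon$. For small $t$, the map $w\mapsto w-\lambda^{-2}g_t(w)$ sends this ball into itself. By Brouwer's theorem it has a fixed point, which is a zero of $g_t$. $\square$

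### A.2. Continuation across the sphere

We need an observation familiar from work on nilpotent Hessians (see, for example, Zhao (2007)). Let $G$ be holomorphic on an open subset of $\mathbb C^m$, with $\Delta G=0$ and $\nabla G\cdot\nabla G=0$, and let $M$ be its Hessian. Then $M\nabla G=0$, so $\nabla G$ is constant along its own integral curves. Its local flow is therefore
$$\Phi_t(z)=z+t\nabla G(z). \tag{A.2}$$
The flow preserves volume because $\Delta G=0$. Thus $\det(I+tM)=1$, and $M$ is nilpotent.

**Lemma 3.** *Let $n\ge3$. Suppose that $dF$ has a non-tangential limit $J\neq0$ at $\xi\in S^{m-1}$, and that $\xi$ is horizontal for $J$. Then $F$ extends real-analytically to a neighbourhood of $\xi$.*

**Proof.** Write $J=\lambda_0\Pi$, where $\lambda_0>0$ and $\Pi\Pi'=I$. With $\delta=1/k$, put
$$F^{(k)}(x)=\frac{F\{(1-\delta)\xi+\delta x\}-F\{(1-\delta)\xi\}}{\delta\lambda_0}.$$
These harmonic morphisms converge to $x\mapsto\Pi x$ locally uniformly on $D^m$. By the Poisson formula on a smaller sphere, they extend holomorphically to a fixed ball about $0$ in $\mathbb C^m$ and converge there. Equations (2.1) persist under continuation.

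Call a convex open set $\mathcal U\ni0$ in $\mathbb C^m$ *good* if the following holds for every convex open $\mathcal U_1$ with $0\in\mathcal U_1\Subset\mathcal U$: for large $k$ the maps $F^{(k)}$ extend holomorphically to $\mathcal U_1$, and they converge uniformly there to $\Pi$. We have just found a good ball.

*Claim. If $\mathcal U$ is good, $e_1,e_2\in\mathbb R^n$ are orthonormal and $a=e_1+\mathrm ie_2$, then $\mathcal U+\mathbb C\,\Pi'a$ is good.*

Since $n\ge3$, there is a real unit vector $b$ orthogonal to $e_1$ and $e_2$. Put $G=a\cdot F^{(k)}$ and $L=b\cdot F^{(k)}$. By (2.1),
$$\nabla G\cdot\nabla G=\nabla G\cdot\nabla L=0,\qquad dF^{(k)}\,\nabla G=(\nabla L\cdot\nabla L)\,a .$$
So $L\circ\Phi_t=L$ for small $t$, with $\Phi_t$ as in (A.2). Differentiating in $z$ and using the nilpotency of $M$, we obtain
$$\nabla L\{\Phi_t(z)\}=R_t(z):=\sum_{j=0}^{m-1}\{-tM(z)\}^j\,\nabla L(z).$$
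Consequently, for small $t$,
$$F^{(k)}\{\Phi_t(z)\}=\Psi_t(z):=F^{(k)}(z)+a\int_0^tR_s(z)\cdot R_s(z)\,\mathrm ds. \tag{A.3}$$
Both $\Phi_t$ and $\Psi_t$ are polynomials in $t$, so they are defined for all complex $t$. As $k\to\infty$, they tend to $z+t\Pi'a$ and $\Pi z+ta$, locally uniformly on $\mathbb C\times\mathcal U$ and together with their derivatives.

Fix $T>0$ and $\mathcal U_1$ as above. Choose $\varepsilon>0$ so that the $2\varepsilon$-neighbourhood of $\mathcal U_1$ is relatively compact in $\mathcal U$. Consider the convex set
$$\mathcal W=\{(t,w):|t|<T,\ w-t\Pi'a\in\mathcal U_1\}.$$
For large $k$ and all $(t,w)\in\mathcal W$, the map $z\mapsto w-t\nabla G(z)$ is a contraction of the closed $\varepsilon$-ball about $w-t\Pi'a$. Its fixed point $z(t,w)$ is holomorphic in $(t,w)$ and solves $\Phi_t(z)=w$.

By (A.3), $\Psi_t\{z(t,w)\}=F^{(k)}(w)$ near $(0,0)$. The $t$-derivative of the left-hand side therefore vanishes on all of $\mathcal W$. The slices of $\mathcal W$ with $w$ fixed are convex, so the left-hand side is a function of $w$ alone. It extends $F^{(k)}$ to $\mathcal U_1+\{|t|<T\}\Pi'a$ and converges uniformly to $\Pi w$. These sets exhaust $\mathcal U+\mathbb C\,\Pi'a$, which proves the claim.

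Since $\xi$ is horizontal, $e_1=\Pi\xi$ is a unit vector with $\Pi'e_1=\xi$. Apply the claim with $e_1+\mathrm ie_2$ and then with $e_1-\mathrm ie_2$. The resulting good set contains the segment $[0,\xi]$. Undoing the scaling for one large $k$ gives a real-analytic map on a convex neighbourhood of $[(1-\delta)\xi,\xi]$. It agrees with $F$ near $(1-\delta)\xi$, and hence on the convex intersection of that neighbourhood with $D^m$. $\square$

### A.3. Reflection

For functions $h_0,\dots,h_n$ on an open subset of $\mathbb R^n$, let $\omega$ be the determinant whose $j$th row is $(h_j,\partial_1h_j,\dots,\partial_nh_j)$. For the harmonic polynomials
$$y_n,\quad y_1y_n,\quad\dots,\quad y_{n-1}y_n,\quad y_n^3-3y_1^2y_n, \tag{A.4}$$
one finds $\omega=2y_n^{n+2}$.

**Lemma 4.** *Let $m\ge3$ and $n\ge2$. Let $\mathcal N$ and $\Gamma$ be the intersections of $D^m$ and $S^{m-1}$ with a small open ball centred on $S^{m-1}$. Suppose that $h_0,\dots,h_n$ are harmonic on an open set containing $F(\mathcal N)$, that each $h_j\circ F$ tends to $0$ at every point of $\Gamma$, and that $\omega\circ F$ is not identically zero on $\mathcal N$. Then*
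$$dF'\,dF\,x=\lambda^2x\qquad\text{for all }x\in D^m. \tag{A.5}$$

**Proof.** Write $u_j=h_j\circ F$ and $x^*=x/\|x\|^2$. By reflection in a sphere (Axler, Bourdon and Ramey (2001), Chapter 4), $u_j$ extends harmonically to the domain $\mathcal N\cup\Gamma\cup\mathcal N^*$, with
$$u_j(x^*)=-\|x\|^{m-2}u_j(x).$$
The $n+1$ gradients $\nabla u_j=dF'\nabla h_j$ are linearly dependent at each point of $\mathcal N$. By analyticity of the minors, the gradients of the $u_j$ are also dependent at each point of $\mathcal N^*$. Inversion is a diffeomorphism, so on $\mathcal N$ the $n+1$ vectors
$$\|x\|^{2-m}\,\nabla\bigl(\|x\|^{m-2}u_j\bigr)=(m-2)\,h_j(F)\,\frac{x}{\|x\|^2}+dF'\,\nabla h_j(F)$$
are dependent as well.

Where $\omega\circ F\ne0$, these vectors span $\mathbb Rx+\operatorname{range}dF'$. If also $\lambda>0$, the range has dimension $n$, so it must contain $x$. Thus (A.5) holds on a non-empty open set, and hence everywhere by analyticity. $\square$

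The next lemma uses the following theorem of Eells and Yiu (1995). If $n\ge3$ and a harmonic morphism $\mathbb R^m\to\mathbb R^n$ is a homogeneous polynomial map of degree at least two that sends $S^{m-1}$ into $S^{n-1}$, then it is a Hopf map up to orthogonal transformations.

**Lemma 5.** *Let $m\ge3$ and $n\ge2$, and suppose that* (A.5) *holds. Then $n\ge3$ and $F=F(0)+cH$, with $c>0$ and $H$ standard.*

**Proof.** Taking the divergence of (A.5) and using (A.1) gives
$$(n-2)\,x\cdot\nabla\lambda^2=2(m-n)\lambda^2.$$
For $n=2$ this would force $\lambda\equiv0$, so $n\ge3$. Then $\lambda^2$ is homogeneous of degree $2\ell-2$, where $\ell=(m-2)/(n-2)$. Hence $\mathcal E(r)$ is a multiple of $r^{2\ell+m-2}$.

Expand $F-F(0)=\sum_{k\ge1}P_k$ into homogeneous harmonic polynomial maps. By orthogonality, $\mathcal E(r)=\sum_kc_kr^{2k+m-2}$, where $c_k>0$ unless $P_k=0$. It follows that $\ell$ is an integer and $F-F(0)=P_\ell$.

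Euler's identity and (A.5) give $\nabla\|P_\ell\|^2=2\ell^{-1}\lambda^2x$. Thus $\|P_\ell\|$ is constant on the unit sphere. If $\ell=1$, then $m=n$ and $P_\ell$ is a multiple of an orthogonal map. If $\ell\ge2$, the theorem of Eells and Yiu applies. $\square$

### A.4. Completion of the proof

Let $\mathcal S$ be the set of $u\in S^{m-1}$ at which $J(u)$ exists and is non-zero, and for which $u$ is horizontal for $J(u)$.

*Suppose that $\sigma(\mathcal S)=0$.* By Lemma 1, almost every $u$ is not horizontal for $J(u)$. Lemma 2 then gives $f(u)\in F(D^m)$.

At such points $\ker J(u)$ is not contained in the tangent space, so the derivative of $f$ has rank $n$. Outside a set of arbitrarily small measure, a Sobolev map and its derivative agree with a $C^1$ map and its derivative (Evans and Gariepy (1992), Section 6.6). Under a $C^1$ submersion, null sets have null preimages. Hence $f(U)$ has a Lebesgue density, and (ii) holds.

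*Suppose that $\sigma(\mathcal S)>0$.* Let $\xi\in\mathcal S$ be a density point. By Lemma 3, $F$ extends analytically near $\xi$, where it has rank $n$. The analytic identity $dF'dF\,u=\lambda^2u$ holds on a subset of positive measure of a small cap about $\xi$, and therefore on the whole cap.

On this cap $\ker dF$ is tangent to the sphere, so the restriction of $F$ has constant rank $n-1$. A smaller cap is thus mapped into an analytic hypersurface $\Sigma$. After a rigid motion of $\mathbb R^n$, we may assume that $F(\xi)=0$ and that $\Sigma$ is tangent to $\{y_n=0\}$ at $0$.

The Cauchy–Kovalevskaya theorem provides harmonic functions $h_0,\dots,h_n$ near $0$ that vanish on $\Sigma$ and whose derivatives $\partial_nh_j$ on $\Sigma$ are
$$1,\quad y_1,\quad\dots,\quad y_{n-1},\quad-3y_1^2 .$$
The lowest homogeneous Taylor term of $h_j$ is harmonic and vanishes on $\{y_n=0\}$. By uniqueness for the Cauchy problem, its normal derivative there is non-zero, so it equals the prescribed polynomial. The lowest terms are therefore the polynomials (A.4), and
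$$\omega=2y_n^{n+2}+O(\|y\|^{n+3}).$$
In particular, the analytic function $\omega$ does not vanish on any open set near $0$. Since $F$ is a submersion near $\xi$, Lemma 4 applies, and Lemma 5 gives (i).

Finally, under (i) the vector $f(U)$ lies on a sphere, so (i) and (ii) exclude each other. $\square$

## Appendix B: Proofs of Theorems 4 and 5

For Theorem 4, identify $\mathbb R^2$ with $\mathbb C$, let $f$ be exit-preserving and put $G=\mathcal P[f]$. By Theorem 1,
$$\Delta G=0,\qquad\nabla G\cdot\nabla G=0,\qquad|G|<1 .$$
As $|f|=1$, the function $G$ is not constant.

### B.1. Proof of Theorem 4(i)

Suppose that, almost everywhere on a cap, $f$ avoids an open arc about $\alpha\in S^1$. Then $\mathrm{Re}(\bar\alpha G)\le c<1$ on a set $\mathcal N$ as in Lemma 4, taken about the centre of the cap. The harmonic morphism
$$\tilde G=\mathrm i\,\frac{\alpha+G}{\alpha-G}$$
is therefore bounded on $\mathcal N$. Its imaginary part $u$ is positive and has non-tangential limit $0$ almost everywhere on $\Gamma$.

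Fix $x_0\in\mathcal N$. Since $\mathcal N$ is convex, the functions $u\{x_0+t(x-x_0)\}$, $0<t<1$, are harmonic near its closure. Represent them by the harmonic measure $\nu_x$ of $\mathcal N$, whose restriction to $\Gamma$ is dominated by $\mathrm{Exit}_m(x)$. Letting $t\uparrow1$ gives
$$u(x)\le\nu_x(\partial\mathcal N\setminus\Gamma)\,\sup_{\mathcal N}u .$$
Hence $u$ tends to $0$ at every point of $\Gamma$. Lemma 4 now applies to $\tilde G$ with the polynomials (A.4) for $n=2$. This contradicts Lemma 5. $\square$

### B.2. Proof of non-existence in Theorem 4(ii)

Let $m=5$. Steps 1 and 2 also cover $m=3$, where only $k=0$ occurs.

**Step 1: $G$ is constant on affine subspaces.** Extend $G$ holomorphically, and put $N=\nabla G$. By Section A.2, the Hessian $M$ is nilpotent and $MN=0$. Where $N\ne0$, it induces a symmetric nilpotent operator $A$ on the non-degenerate three-dimensional space $N^\perp/\mathbb CN$.

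We work near a real point where $N\ne0$ and the rank $k\in\{0,1,2\}$ of $A$ is locally constant. Put
$$W=\mathbb CN\quad(k=0),\qquad W=\mathbb CN+M^k(N^\perp)\quad(k=1,2).$$
For $k=1,2$ the image of $A^k$ is an isotropic line. Hence $W$ is isotropic, of dimension $r=1$ if $k=0$ and $r=2$ otherwise.

We show that $W^\perp$, or equivalently $W$, is preserved by differentiation in directions $X\in W^\perp$. For $k=0$ this holds because $\partial_XN=MX\in\mathbb CN$.

For the other cases, let $\mathcal K=\{e\in N^\perp:Me\in\mathbb CN\}$, and let $e$ be a section of $\mathcal K$, with $Me=\kappa N$. Differentiate this equation along $X\in N^\perp$ and take the product with $Y\in N^\perp$. The symmetry of the third derivatives of $G$ gives the first identity below. Differentiating $e\cdot N=0$ gives the second:
$$\partial_Xe\cdot MY=\partial_Ye\cdot MX,\qquad\partial_Ye\cdot N=0,\qquad X,Y\in N^\perp. \tag{B.1}$$

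- If $k=1$, then $W^\perp=\mathcal K$. For $X\in\mathcal K$, (B.1) shows that $\partial_Xe$ is orthogonal to $\mathbb CN+M(N^\perp)=W$, as required.
- If $k=2$, then $W=\mathcal K$ is spanned by $N$ and an isotropic section $e$. Also $W^\perp=\mathbb CN+M(N^\perp)$ and $M(W^\perp)\subset W$. For $X\in W^\perp$ we thus have $\partial_XN\in W$. Moreover, $\partial_Ye$ is orthogonal to both $N$ and $e$, and hence to $MX$. By (B.1), $\partial_Xe$ is orthogonal to $W^\perp$, so it lies in $W$.

It follows that $W^\perp$ is tangent to a foliation by pieces of affine subspaces, and $G$ is constant on each of them. Label the subspaces by a holomorphic coordinate $s\in\mathbb C^r$, and write their equations as
$$\Theta(s,x):=\bigl(w_j(s)\cdot x-\gamma_j(s)\bigr)_{j=1}^r=0 .$$
Here $w_j$ and $\gamma_j$ are holomorphic, and the $w_j$ span $W$.

Isotropy gives $W\cap\overline W=0$, so $x\mapsto(w_j\cdot x)_j$ maps $\mathbb R^m$ onto $\mathbb C^r$. For $s$ in a small open set, the real solutions therefore form an affine subspace $\Lambda_s$ of dimension $m-2r$ passing near the base point. By analyticity, $G$ is constant on $\Lambda_s\cap D^m$.

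Put $\varphi(s,x)=\det\partial_s\Theta(s,x)$, a polynomial of degree at most $r$ in $x$. Differentiating $\Theta\{s(x),x\}=0$ shows that $\varphi\{s(x),x\}\ne0$. Thus $\varphi(s,\cdot)$ is not identically zero on $\Lambda_s$.

**Step 2: $\varphi(s,\cdot)$ vanishes on $\Lambda_s\cap S^{m-1}$.** Otherwise, by the implicit function theorem, every point of some cap lies on one of these subspaces. Each such point is the end of a non-tangential segment on which $G$ is a constant of modulus less than one. This contradicts $|f|=1$.

If $r=1$, then $\varphi(s,\cdot)$ is affine, so it vanishes on all of $\Lambda_s$, a contradiction. We may therefore assume that $r=2$. Then $\Lambda_s$ is a line, with unit direction $v(s)$, and it meets the sphere at two points $p(s)$ and $q(s)$.

**Step 3: the end points lie in a proper algebraic subset of $S^4$.** On $\Lambda_s$, the polynomial $\varphi(s,\cdot)$ has degree at most two and vanishes at $p$ and $q$. Both zeros are therefore simple, and $\partial_s\Theta$ has complex rank one at each. The two kernels are different, for otherwise $\partial_s\Theta$, which is affine in $x$, would be singular along the whole line.

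Differentiate $\Theta\{s,p(s)\}=0$. The map $x\mapsto(w_j\cdot x)_j$ is injective on the tangent space of the sphere at $p$, because its kernel $\mathbb Rv$ is transversal to the sphere. Hence $\ker dp=\ker\partial_s\Theta(s,p)$, and similarly for $q$. So $p$ and $q$ have real rank two. After shrinking the domain, $s\mapsto(p,q)$ is a diffeomorphism onto a product $\Sigma_1\times\Sigma_2$ of surfaces in $S^4$.

Let $T$ be the tangent plane of $\Sigma_1$ at $p$, and let $B$ be the second fundamental form of $\Sigma_1$ in $\mathbb R^5$ at that point. We have $B\ne0$, since $B(X,X)\cdot p=-X\cdot X$. Let $\pi$ be the orthogonal projection onto $(T+\mathbb Rv)^\perp$. We claim that some non-zero $X\in T\otimes\mathbb C$ satisfies
$$X\cdot X=(X\cdot v)^2,\qquad\pi B(X,X)\cdot\pi B(X,X)=0. \tag{B.2}$$

To see this, restrict $s$ to a complex line that is not tangent to $\ker dp$, and apply $\bar\partial$ twice to $w_j\cdot p=\gamma_j$. Both $X=\bar\partial p\neq0$ and $\bar\partial^2p$ then lie in $W^\perp=W\oplus\mathbb Cv$. This gives the first equation.

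Put $w=X-(X\cdot v)v$, a non-zero element of $W$. The complexification of $T+\mathbb Rv$ is spanned by $w$, $\bar w$ and $v$. Since $W$ is orthogonal to $w$ and $v$, the projection $\pi$ changes an element of $W$ only by a multiple of $w$. Therefore $\pi B(X,X)=\pi\bar\partial^2p\in W$, which gives the second equation.

Now fix $p$. The unit vectors $v\notin T$ for which (B.2) has a non-zero solution form a semialgebraic set, and this set has measure zero. Indeed, write $v=v_1+v_2$ with $v_1\in T$ and $v_2\perp T$. The projection $\pi$ depends only on the line $\mathbb Rv_2$, and $\pi B\ne0$ for all but at most one such line. When $\pi B\neq0$, the quartic form in (B.2) is positive at some real $X$, so it has at most four projective roots. For each root, the first equation confines $v_1$ to a null set.

Every $q\in\Sigma_2$ occurs together with this fixed $p$, and $q=p-2(p\cdot v)v$. Thus $\Sigma_2$ lies in a semialgebraic set of dimension at most three. The same holds for $\Sigma_1$. Consequently there is a real polynomial $R\ge0$ that vanishes on $\Sigma_1\cup\Sigma_2$ but not identically on $S^4$.

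**Step 4: contradiction.** Choose constant vectors $c_1,c_2\in\mathbb C^5$ so that
$$N\qquad\text{and}\qquad M^k\{(N\cdot c_1)c_2-(N\cdot c_2)c_1\}$$
span $W$ near the base point. Both fields are real-analytic on all of $D^5$. Let $Z$ be the cross product of their four real and imaginary parts. It is real-analytic on $D^5$, and near the base point it is a non-zero multiple of $v$.

Wherever $Z(x)\ne0$, let $p(x)$ and $q(x)$ be the ends of the chord through $x$ in the direction $Z(x)$. The symmetric expression $R\{p(x)\}+R\{q(x)\}$ is a polynomial in $x$ and $ZZ'/\|Z\|^2$. After multiplication by a power of $\|Z\|^2$, it is real-analytic on $D^5$. It vanishes on an open set, and hence wherever $Z\ne0$.

A dense subset of $D^5$ therefore lies in the convex hull of the compact set $\{R=0\}\cap S^4$. That hull is then the closed ball. Every point of the sphere is an extreme point of the ball, so $R$ vanishes on $S^4$. This is a contradiction. $\square$

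### B.3. Proof of Theorem 5

Suppose that $\mu$ has the stated property. Let $F(\eta,\theta)=E\{\mu(X,Y)\}$ for independent $X\sim\mathrm{Exit}_d(\eta)$ and $Y\sim\mathrm{Exit}_d(\theta)$. By Theorem 1, $F$ is a harmonic morphism in each argument separately.

When $m=n$, equation (A.5) holds automatically. By Lemma 5, each partial map of $F$ is therefore of the form $a+cQx$, with $c\ge0$ and $Q$ orthogonal. So $F$ is a polynomial that is affine in each argument. Uniqueness of Poisson integrals gives $\mu=F$ almost everywhere, and hence $\|F\|=1$ on $S^{d-1}\times S^{d-1}$.

For a unit vector $y$, the map $F(\cdot,y)$ is still of the form $a+cQx$, and it sends the sphere into itself. Thus $(\|a\|,c)$ equals $(1,0)$ or $(0,1)$. By connectedness, the same alternative holds for all $y$. The same reasoning applies with the arguments exchanged.

Since $\|F(0,0)\|<1$, the map $F$ is not constant. If it does not depend on one of its arguments, we obtain (i). Otherwise $F(0,\cdot)=F(\cdot,0)=0$, and we obtain (ii). By the theorem of Hurwitz (1898), bilinear maps as in (ii) exist exactly in dimensions $1,2,4$ and $8$.

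Conversely, case (i) is clear. In case (ii), $h\circ\mu$ is harmonic in each argument for every harmonic polynomial $h$. Hence $E[h\{\mu(X,Y)\}]=h\{\mu(\eta,\theta)\}$, which identifies the distribution. $\square$
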